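# Quasar-Convex Functions under the Expected Residual Condition: Acceleration, Minibatching and the Price of Confidence

Claude

*Autonomous unpublished manuscript*

## Abstract

Gower, Sebbouh and Loizou proved that SGD minimizes smooth $\zeta$-quasar-convex functions under the Expected Residual (ER) condition. Their guarantee is unaccelerated and holds in expectation for an unspecified iterate. Later gradient-only methods accelerate in expectation, but their known complexity is polynomial in $1/\delta$ when the failure probability must be at most $\delta$.

Under the original assumptions, we give a method whose last iterate is $\epsilon$-optimal with probability $1-\delta$. Unless $\delta$ is exponentially small, it takes
$$\mathcal O\Big(\sqrt{LR^2/\epsilon}\,\big(1/\zeta+\sqrt{\log(1/\delta)/\zeta}\,\big)\Big)$$
minibatch iterations. We prove that this is optimal up to a power of $\log\log(1/\delta)$, even with exact gradients. Thus, unlike in convex optimization, confidence has a price even without noise. The noise-dependent terms of our sample complexity are optimal up to absolute constants.

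## 1 INTRODUCTION

We study the problem
$$\min_{x\in\mathbb R^d} f(x),\tag{1}$$
where $f$ is $L$-smooth and $\zeta$-quasar-convex with respect to a minimizer $x^*$, and is accessible only through stochastic gradients. The main example is an average of training losses $f=\frac1n\sum_i f_i$. Given $x^0$ with $\|x^0-x^*\|\le R$, we want an *$(\epsilon,\delta)$-solution*: a point $\hat x$ with $\mathbb P[f(\hat x)-f^*>\epsilon]\le\delta$. Throughout, $\delta\le 1/2$ and
$$Q:=LR^2/\epsilon\ge1,\qquad \lambda:=\log(4/\delta).$$

Theorem 4.1 of Gower et al. (2021) analyzes SGD under the ER condition with constant $\rho$ and gradient noise $\sigma^2$. With a tuned step size, it gives $\min_t\mathbb E[f(x^t)-f^*]\le\epsilon$ after
$$\mathcal O\left(\frac{(L+\rho)R^2}{\zeta^2\epsilon}+\frac{\sigma^2R^2}{\zeta^2\epsilon^2}\right)\tag{2}$$
iterations. Returning a random iterate and applying Markov's inequality gives an $(\epsilon,\delta)$-solution, at the cost of replacing $\epsilon$ by $\epsilon\delta$ in (2). The two usual remedies are unavailable: averaging iterates needs convexity, and keeping the best of several runs needs function values.

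### 1.1 Background and Main Contributions

**Acceleration.** Jin (2020) sharpened the analysis of SGD under bounded variance. Hinder et al. (2020) obtained $\tilde{\mathcal O}(\sqrt Q/\zeta)$ with a line search that uses exact function values, and Fu et al. (2023) developed stochastic line-search variants.

Wang and Wibisono (2023) dispensed with function values by using the continuized method of Even et al. (2021). Their rate holds in expectation, and Markov's inequality turns it into $\mathcal O(\sqrt{Q/\delta}/\zeta)$ iterations. The same factor $\delta^{-1/2}$ appears in Gbaguidi and Hermant (2026, Theorem 3.3). Kuruzov et al. (2026) extend the guarantee in expectation to oracles with bias and state-dependent variance.

*Contributions.* Theorem 4.1 needs $\mathcal O(\sqrt Q/\zeta+\sqrt{Q\lambda/\zeta}+\lambda)$ iterations. To our knowledge, this is the first accelerated gradient-only guarantee for this class with logarithmic dependence on $1/\delta$, even for exact gradients.

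The key step is a randomized acceptance test for the momentum step. We borrow the device of accepting with a probability computed from a gradient-based estimate of a function difference from the sampler of Chen et al. (2026). Here it turns a Lyapunov function into an exponential supermartingale.

**Noise and minibatching.** For convex functions, Ilandarideva et al. (2023) attain optimal iteration and sample complexities simultaneously when the variance grows with suboptimality. Clipping gives accelerated high-probability bounds under heavy tails (Gorbunov et al., 2020). These analyses use convexity between pairs of iterates.

*Contributions.* With only quasar-convexity and second moments, the noise-dependent terms of (2) are multiplied by $\lambda$, in place of $1/\delta$ and $1/\delta^2$. Theorem 5.1 shows that both resulting terms are optimal.

**Lower bounds.** Hinder et al. (2020) proved $\Omega(\sqrt Q/\zeta)$ for deterministic methods. Saad et al. (2025) give lower bounds for stochastic quasar-convex problems with bounded variance.

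*Contributions.* Theorem 5.2 shows that randomized gradient-only methods need $\Omega(\sqrt Q/\zeta+\sqrt{Q\lambda/\zeta}/\log^3\lambda)$ queries, for every $\zeta\in(0,1]$. We use randomly rotated chain functions (Woodworth and Srebro, 2016; Carmon et al., 2020). We also hide increases of the function between gradient queries, an idea used in one dimension by Chewi et al. (2023). The new ingredient is a binary tree of random staircases that preserves quasar-convexity globally.

### 1.2 Oracle Model

At any point $x$, a method may draw independent copies of a random vector $g(x)$ with $\mathbb E[g(x)]=\nabla f(x)$. A *query* is a minibatch of any size at one point, and a *sample* is one copy. Methods may be randomized and know $L,R,\zeta,\rho,\sigma,\epsilon,\delta$. They do not observe function values.

## 2 QUASAR-CONVEX FUNCTIONS

We call $f$ *$L$-smooth* if $\nabla f$ is $L$-Lipschitz.

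**Definition 2.1.** Let $\zeta\in(0,1]$. The function $f$ is $\zeta$-quasar-convex with respect to a minimizer $x^*$ if
$$\langle\nabla f(x),x-x^*\rangle\ge\zeta\,(f(x)-f^*)\qquad\text{for all }x.$$

## 3 EXPECTED RESIDUAL AND ROBUST MINIBATCHES

**Assumption 3.1 (ER).** We have $\mathbb E\|g(x^*)\|^2\le\sigma^2$. Moreover, for all $x$, with the same sample used at both points,
$$\mathbb E\|g(x)-g(x^*)-\nabla f(x)\|^2\le2\rho\,(f(x)-f^*).$$

As in Gower et al. (2021, Lemma 3.2), the inequality $\|a+b\|^2\le2\|a\|^2+2\|b\|^2$ gives
$$\mathbb E\|g(x)-\nabla f(x)\|^2\le4\rho\,(f(x)-f^*)+2\sigma^2.\tag{3}$$

Because (3) allows heavy tails, we project a minibatch mean onto a ball around a robust center, chosen as in Nemirovski and Yudin (1983).

**Definition 3.2.** Fix integers $b,b',\ell\ge1$ and a radius $r>0$. Draw $\ell$ minibatch means of size $b'$ at $x$. Let $c$ be the first of them that lies within $r/3$ of more than half of them, or the first mean if there is none. Then $G_r(x)$ is the projection of a fresh minibatch mean of size $b$ onto the ball with center $c$ and radius $r$.

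**Lemma 3.3.** Suppose $\mathbb E\|g(x)-\nabla f(x)\|^2\le V$ and $b'\ge144V/r^2$. Define $\tilde G_r(x)$ like $G_r(x)$, but replace $c$ by $\nabla f(x)$ whenever $\|c-\nabla f(x)\|>r/2$. This replacement has probability at most $e^{-\ell/8}$. The error $\xi=\tilde G_r(x)-\nabla f(x)$ satisfies
$$\|\xi\|\le2r,\qquad\mathbb E\|\xi\|^2\le \frac Vb,\qquad\|\mathbb E\xi\|\le\frac V{2br}.$$

## 4 CONVERGENCE ANALYSIS

All proofs are in the Supplementary Material.

### 4.1 Momentum with an Acceptance Test

We state the method for $L=R=1$. In general, apply it to $x\mapsto f(x^0+Rx)/(LR^2)$, started at $0$. Set
$$q=\frac1{\sqrt{1+\zeta\lambda}},\qquad J=\frac{\sqrt{3Q}}{\zeta q},\qquad K=\lceil2^{14}(J+\lambda)\rceil,\qquad W=\frac{16\rho+6\sigma^2/\epsilon}{L},$$
$$b=1+\lfloor10\lambda q^2WK\rfloor,\qquad b'=1+\lfloor9216\lambda^2q^2W\rfloor,\qquad\ell=\lceil8\log(12K/\delta)\rceil.$$
These quantities are invariant under the rescaling. We have not optimized the constants.

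**Algorithm 1.** Start with $x=z=x^0$ and $A=1$. Repeat the following until $A\ge3Q$ or $K$ iterations have been made, then return $x$. Every evaluation of $G_r$ uses fresh samples.

1. Set $v=z-x$ and, with $s/0=\infty$,
$$h=\frac{\min\{1,q\sqrt A\}}4,\quad s=\frac18\sqrt{\frac h{\lambda A}},\quad\alpha=\min\Big\{\frac q{8\sqrt A},\frac s{\|v\|}\Big\},\quad r=\frac1{8\lambda q\sqrt A}.$$
2. Draw $\theta$ uniformly from $[0,\alpha]$, then $\theta'$ uniformly from $[0,\theta]$. Set $y=x+\theta v$ and
$$\hat X=\theta\langle G_r(x+\theta'v),v\rangle-(\alpha-\theta)\langle G_r(y),v\rangle.$$
3. Accept with probability $\pi=\frac12\big(1-\mathrm{clip}_{[-1/2,1/2]}(\lambda A\hat X)\big)$. On rejection, change nothing. On acceptance, draw $G=G_r(y)$, set $\eta=\frac h2+A\frac{\alpha-\theta}{1-\theta}$, and update
$$x^+=y-hG,\qquad z^+=z-\eta G,\qquad A^+=A+\zeta\eta/2.\tag{4}$$

The role of the test is as follows. Without convexity, the momentum step changes the Lyapunov function by an error $AX$, where
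$$X=f(y)-f(x)-(\alpha-\theta)\langle\nabla f(y),v\rangle.\tag{5}$$
This error has mean zero, which suffices for bounds in expectation, but its fluctuations accumulate. With $u=\lambda AX$, the test accepts with probability about $(1-u)/2$. Since $(1-u)(e^u-1)\le u$, this preference for favorable steps compensates for the fluctuations in the exponential moment.

### 4.2 Main Result

**Theorem 4.1.** Let $f$ be $L$-smooth and $\zeta$-quasar-convex, and let Assumption 3.1 hold. Algorithm 1 returns an $(\epsilon,\delta)$-solution using at most $3K$ queries, where
$$K=\mathcal O\left(\frac1\zeta\sqrt{\frac{LR^2}\epsilon}+\sqrt{\frac{LR^2\lambda}{\zeta\epsilon}}+\lambda\right).$$
If $\lambda^3\le Q/\zeta$, the last term can be dropped, and the number of samples is
$$N=\mathcal O\left(K\log\frac K\delta+\Big(\frac{\rho R^2}{\zeta^2\epsilon}+\frac{\sigma^2R^2}{\zeta^2\epsilon^2}\Big)\log\frac1\delta\right).\tag{6}$$
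The first term of (6) can be dropped if $\rho+\sigma^2/\epsilon\ge L$. If $\rho=\sigma=0$, then $2K$ gradient evaluations suffice.

In particular, any failure probability down to $e^{-1/\zeta}$ costs only a constant factor in the number of iterations.

**Corollary 4.2 (Interpolation).** Let $f=\frac1n\sum_if_i$ be $L$-smooth and $\zeta$-quasar-convex. Suppose each $f_i$ is $L_{\max}$-smooth, with $L\le L_{\max}$, and is minimized at $x^*$. If $\lambda^3\le Q/\zeta$, Algorithm 1 with uniform sampling finds an $(\epsilon,\delta)$-solution in $\mathcal O(\sqrt Q/\zeta+\sqrt{Q\lambda/\zeta})$ iterations, with total complexity $\mathcal O(\lambda L_{\max}R^2/(\zeta^2\epsilon))$.

For comparison, the bound in Corollary 4.2 of Gower et al. (2021) requires order $Q/\zeta^2$ iterations or more at every minibatch size.

A simplified method also improves (2) in expectation, without logarithms. This by-product is a counterpart under ER of the continuized guarantees cited above.

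**Corollary 4.3.** Set $q=1$ and $\alpha=1/(8\sqrt A)$, always accept, and run until $A\ge3Q$. In iteration $t\ge1$, let $G$ be a plain minibatch mean of size $b_t=1+\lfloor W(J+t)^2/J\rfloor$. Then the output satisfies $\mathbb E[f(x)-f^*]\le2\epsilon$. The expected numbers of iterations and samples are
$$\mathcal O\Big(\frac{\sqrt Q}\zeta\Big)\qquad\text{and}\qquad\mathcal O\Big(\frac{\sqrt Q}\zeta+\frac{\rho R^2}{\zeta^2\epsilon}+\frac{\sigma^2R^2}{\zeta^2\epsilon^2}\Big).$$

## 5 LOWER BOUNDS

Call a method *correct* if it returns an $(\epsilon,\delta)$-solution for every pair $(f,g)$, in every dimension, that satisfies the assumptions of Theorem 4.1 with the given parameters. Below, $c>0$ and $Q_0$ are absolute constants, and costs are worst-case.

**Theorem 5.1 (Samples).** If $Q\ge Q_0$, every correct method needs at least
$$c\,\Big(\frac{\rho R^2}{\zeta^2\epsilon}+\frac{\sigma^2R^2}{\zeta^2\epsilon^2}\Big)\log\frac1\delta\quad\text{samples.}$$

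**Theorem 5.2 (Queries).** If $Q\ge Q_0$ and $\lambda^3\le Q/\zeta$, then even for $\rho=\sigma=0$, every correct method needs at least
$$c\left(\frac1\zeta\sqrt{\frac{LR^2}\epsilon}+\frac1{\log^3\lambda}\sqrt{\frac{LR^2\lambda}{\zeta\epsilon}}\right)\quad\text{queries.}$$

For convex functions, Nesterov's method needs $\mathcal O(\sqrt Q)$ exact gradients and never fails. Theorem 5.2 therefore separates convex functions from star-convex ones ($\zeta=1$).

## 6 CONCLUSION

Under the assumptions of Gower et al. (2021), a gradient-only method can accelerate, return its last iterate, and depend logarithmically on the failure probability. For $\lambda^3\le Q/\zeta$, our query bound is optimal up to a factor $\log^3\lambda$. In the same range, our sample bound is optimal up to a constant whenever $\rho+\sigma^2/\epsilon\ge L$. We leave open the factor $\log^3\lambda$, the factor $\log(K/\delta)$ in (6) at very low noise, and adaptation to unknown parameters.

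## References

- Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth (2023). Lower bounds for non-convex stochastic optimization. *Math. Program.*
- Y. Carmon, J. Duchi, O. Hinder, A. Sidford (2020). Lower bounds for finding stationary points I. *Math. Program.*
- F. Chen, S. Chewi, C. Daskalakis, A. Rakhlin (2026). High-accuracy sampling for diffusion models and log-concave distributions. arXiv:2602.01338.
- S. Chewi, S. Bubeck, A. Salim (2023). On the complexity of finding stationary points of smooth functions in one dimension. *ALT*.
- M. Even et al. (2021). A continuized view on Nesterov acceleration for stochastic gradient descent and randomized gossip. arXiv:2106.07644.
- Q. Fu, D. Xu, A. Wilson (2023). Accelerated stochastic optimization methods under quasar-convexity. arXiv:2305.04736.
- E. Gbaguidi, J. Hermant (2026). Accelerated stochastic zeroth-order quasar-convex optimization. arXiv:2607.19965.
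- E. Gorbunov, M. Danilova, A. Gasnikov (2020). Stochastic optimization with heavy-tailed noise via accelerated gradient clipping. *NeurIPS*.
- R. M. Gower, O. Sebbouh, N. Loizou (2021). SGD for structured nonconvex functions: learning rates, minibatching and interpolation. *AISTATS*; arXiv:2006.10311.
- O. Hinder, A. Sidford, N. Sohoni (2020). Near-optimal methods for minimizing star-convex functions and beyond. *COLT*.
- S. Ilandarideva, A. Juditsky, G. Lan, T. Li (2023). Accelerated stochastic approximation with state-dependent noise. arXiv:2307.01497.
- J. Jin (2020). On the convergence of first order methods for quasar-convex optimization. arXiv:2010.04937.
- I. Kuruzov, A. Agafonov, V. Abronin, D. Dvinskikh, A. Gasnikov (2026). Continuized quasar-convex acceleration via an unbiased finite-mixing network oracle. arXiv:2611.04597.
- A. Nemirovski, D. Yudin (1983). *Problem Complexity and Method Efficiency in Optimization*. Wiley.
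- E. M. Saad, W.-C. Lee, F. Orabona (2025). New lower bounds for stochastic non-convex optimization through divergence decomposition. *COLT*.
- J.-K. Wang, A. Wibisono (2023). Continuized acceleration for quasar convex functions in non-convex optimization. arXiv:2302.07851.
- B. Woodworth, N. Srebro (2016). Tight complexity bounds for optimizing composite objectives. *NeurIPS*.

---

# Supplementary Material

Section A collects elementary facts. Section B treats the estimator, Section C the upper bounds, and Section D the lower bounds. We take $f^*=0$ throughout.

## A Technical Facts

If $f\ge0$ is $1$-smooth, then $\|\nabla f(x)\|^2\le2f(x)$. Hence
$$f(y)\le f(x)+\sqrt{2f(x)}\,\|y-x\|+\tfrac12\|y-x\|^2\le2f(x)+\|y-x\|^2.\tag{7}$$

Write $\mathcal DF(x)=\langle\nabla F(x),x-x^*\rangle$. This operator is unchanged by linear changes of coordinates.

Let $F$ be the squared distance to a closed convex set containing $x^*$. Then $F$ is $2$-smooth and
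$$\mathcal DF\ge2F.\tag{8}$$
Indeed, if $\bar x$ is the projection of $x$, then $\nabla F(x)=2(x-\bar x)$ and $\langle x-\bar x,\bar x-x^*\rangle\ge0$.

## B Proof of Lemma 3.3

By Chebyshev's inequality, each of the $\ell$ means is within $r/6$ of $\nabla f(x)$ with probability at least $3/4$. By Hoeffding's inequality, more than half of them are, except with probability $e^{-\ell/8}$. In that case each such mean qualifies as a center, and every qualifying mean is within $r/3$ of one of them. So $\|c-\nabla f(x)\|\le r/2$.

After the replacement, the ball always contains the ball of radius $r/2$ around $\nabla f(x)$. Let $e$ be the error of the fresh mean. Projection is nonexpansive, so $\|\xi\|\le\min\{2r,\|e\|\}$. Also,
$$\|\xi-e\|\le(\|e\|-r/2)_+\le\|e\|^2/(2r).$$
The claims follow from $\mathbb Ee=0$ and $\mathbb E\|e\|^2\le V/b$. ∎

## C Proofs of the Convergence Results

Normalize $L=R=1$ and translate so that $x^*=0$. Define
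$$\Psi=Af(x)+\tfrac14\|z\|^2+\tfrac14\|z-x\|^2.$$
Initially $\Psi\le3/4$. The error (5), as a function of $\theta$, equals
$$X=-\frac{d}{d\theta}\Big[(\alpha-\theta)\big(f(x+\theta v)-f(x)\big)\Big].$$
The bracket vanishes at $\theta=0$ and at $\theta=\alpha$, so
$$\mathbb E_\theta[X]=0.\tag{9}$$

### C.1 One accepted step

**Lemma C.1.** Let $q\le1\le A$ and $0\le\theta\le\alpha\le q/(8\sqrt A)$. For any $G=\nabla f(y)+\xi$, the update (4) satisfies $A^+\le9A/8$ and
$$\Psi^+-\Psi+\frac\theta4\|v\|^2\le AX-\frac{Ah}4\|\nabla f(y)\|^2+A\|\xi\|^2-\langle\xi,w\rangle.$$
Here $w$ does not depend on $\xi$, and $\|w\|\le q\sqrt A$ if $\Psi\le3$.

*Proof.* We have $h/2\le\eta\le h/2+A\alpha\le q\sqrt A/4$. Consequently $|\eta-h|\le\eta$, $\eta^2\le Ah/4$ and $A^+\le9A/8$.

Since $z=y+(1-\theta)v$, we have $z^+-x^+=(1-\theta)v-(\eta-h)G$. Put
$$w=\frac\eta2z+\frac{(\eta-h)(1-\theta)}2v=\frac\eta2y+A(\alpha-\theta)v.$$
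The quadratic part of $\Psi$ changes by
$$-\frac{2\theta-\theta^2}4\|v\|^2-\langle G,w\rangle+\frac{\eta^2+(\eta-h)^2}4\|G\|^2,$$
which is at most
$$-\frac\theta4\|v\|^2-\langle G,w\rangle+\frac{Ah}4\big(\|\nabla f(y)\|^2+\|\xi\|^2\big).$$
Quasar-convexity gives
$$\langle\nabla f(y),w\rangle\ge(A^+-A)f(y)+A(\alpha-\theta)\langle\nabla f(y),v\rangle.$$
Smoothness and $h\le1$ give
$$f(x^+)\le f(y)-\tfrac h2\|\nabla f(y)\|^2+\tfrac h2\|\xi\|^2.$$
Multiplying the last inequality by $A^+$ and combining the three bounds proves the claim. Finally, $\Psi\le3$ implies $\|z\|+\|v\|\le5$, so $\|w\|\le5\eta/2\le q\sqrt A$. ∎

### C.2 The exponential moment

We analyze the *ideal run*, which uses $\tilde G_r$ in place of $G_r$. Let $D$ be the sum of $\theta\|v\|^2/4$ over the steps accepted so far. Set $\Phi=\Psi+D$ and $\kappa=\lambda^2q^2W/b$. Note that $\lambda q^2\ge1/2$.

Suppose $\Phi\le3$ and $A<3Q$. The segment $I=[x,x+\alpha v]$ has length at most $s\le1/(16\sqrt{\lambda A})$. By (7), $f\le4/A$ on $I$. By (3),
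$$\text{the variance of }g\text{ on }I\text{ is at most }V:=W/A.\tag{10}$$
Our choice of $b'$ gives $b'\ge144V/r^2$, so Lemma 3.3 applies at every point of $I$.

**Lemma C.2.** Given any history with $\Phi\le3$ and $A<3Q$, the next iteration satisfies
$$\mathbb E\,e^{\lambda(\Phi^+-\Phi)}\le e^{10\kappa}.$$

*Proof.* **The noise in the update.** Condition on $\theta$, on the test, and on acceptance. Let $U=\lambda(A\|\xi\|^2-\langle\xi,w\rangle)$. Since $A\|\xi\|\le2Ar\le q\sqrt A/2$,
$$|U|\le\tfrac32\lambda q\sqrt A\,\|\xi\|\le\tfrac38.$$
Lemma 3.3 gives $\mathbb EU^2\le9\kappa/4$ and
$$\mathbb EU\le\frac{\lambda W}b+\lambda q\sqrt A\,\frac{W}{2Abr}\le2\kappa+4\kappa.$$
Thus $\mathbb Ee^U\le1+\mathbb EU+\mathbb EU^2\le1+9\kappa$. Write $u=\lambda AX$. By Lemma C.1,
$$\mathbb Ee^{\lambda(\Phi^+-\Phi)}\le(1+9\kappa)\Big(1+\mathbb E\Big[\pi\big(e^{u-\lambda Ah\|\nabla f(y)\|^2/4}-1\big)\Big]\Big).\tag{11}$$
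It remains to bound the inner expectation by $\kappa$. Let $\Gamma=\max_I\|\nabla f\|$, which is determined by the history. Then $|X|\le s\Gamma$.

**Large gradients: $\Gamma\ge16s/h$.** Here $\|\nabla f(y)\|\ge\Gamma-s\ge\Gamma/2$. Therefore
$$h\|\nabla f(y)\|^2/4\ge h\Gamma^2/16\ge s\Gamma\ge X$$
for every $\theta$, and the inner expectation is nonpositive.

**Small gradients: $\Gamma<16s/h$.** Here $|u|\le16\lambda As^2/h=1/4$. Moreover, $\lambda Asr\le1/(128q\sqrt\lambda)\le1/64$, so
$$|\lambda A\hat X|\le\lambda As(\Gamma+2r)\le1/2.$$
The clipping in the test is therefore inactive. With exact gradients we would have $\mathbb E[\hat X\mid\theta]=X$. The bias bound of Lemma 3.3 thus gives
$$\Big|\mathbb E[\pi\mid\theta]-\frac{1-u}2\Big|\le\lambda As\,\frac W{2Abr}=32(\lambda Asr)\kappa\le\kappa.$$
Now drop the negative gradient term in (11). Using $|e^u-1|\le1$, the inequality $(1-u)(e^u-1)\le u$, and (9), we get
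$$\mathbb E[\pi(e^u-1)]\le\tfrac12\mathbb E[u]+\kappa=\kappa.\qquad∎$$

### C.3 Proof of Theorem 4.1

**The potential stays bounded.** Stop the ideal run when it terminates or when $\Phi$ first exceeds $3$. By Lemma C.2, the stopped process $\exp(\lambda\Phi_t-10\kappa t)$ is a supermartingale. The choice of $b$ gives $10\kappa K\le\lambda$. By the maximal inequality, $\Phi$ exceeds $3$ with probability at most
$$\exp(3\lambda/4+\lambda-3\lambda)\le\delta/4.$$

**The weight $A$ reaches $3Q$.** Call an iteration *productive* if it is accepted and $\theta\in[\alpha/4,3\alpha/4]$. Since $\pi\ge1/4$, each iteration is productive with conditional probability at least $1/8$. In a productive iteration, the increments of $A$ and $D$ satisfy
$$\Delta A\ge\zeta A\alpha/8,\qquad\Delta D\ge\alpha\|v\|^2/16.$$
Since $A^+\le9A/8$, telescoping over the whole run gives
$$\sum\Delta A\le6Q,\qquad\sum\frac{\Delta A}{\sqrt A}\le3\sqrt{3Q}.\tag{12}$$
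There are two kinds of productive iterations.

- If $\alpha=q/(8\sqrt A)$, then $\Delta A/\sqrt A\ge\zeta q/64$. By (12), there are at most $192J$ of these.
- If $\alpha\|v\|=s$, then $(\Delta A/h)\,\Delta D\ge2^{-13}\zeta/\lambda$. Let $n_2$ be the number of these.

If $\Phi\le3$ throughout, then $\sum\Delta D\le3$. Using Cauchy–Schwarz, $1/h\le4+4/(q\sqrt A)$ and $3Q\lambda/\zeta\le J^2$, we obtain
$$n_2^2\le\frac{2^{13}\lambda}\zeta\cdot12\Big(6Q+\frac{3\sqrt{3Q}}q\Big)\le12\cdot2^{13}(2J^2+3\lambda J)\le444^2(J+\lambda)^2.$$
So at most $636(J+\lambda)<K/16$ iterations are productive. By Chernoff's bound, the probability of making $K$ iterations with so few productive ones is at most $e^{-K/64}\le\delta/4$.

**Returning to the actual run.** The two runs coincide until a center is replaced. There are at most $3K$ centers. By (10) and Lemma 3.3, the probability of a replacement while $\Phi\le3$ is at most $3Ke^{-\ell/8}\le\delta/4$.

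Outside these three events, the output satisfies $f(x)\le3/A\le1/Q=\epsilon$.

**Counting samples.** We have
$$N\le3K(b+\ell b')=\mathcal O\big(K\ell+\lambda q^2WK(K+\ell\lambda)\big).$$
If $\lambda^3\le Q/\zeta$, then $\lambda^2\le J$. Hence $K=\mathcal O(J)$, $\ell\lambda=\mathcal O(K)$ and $q^2K^2=\mathcal O(Q/\zeta^2)$. This gives $N=\mathcal O(K\ell+\lambda WQ/\zeta^2)$, which is (6).

Also $K\ell=\mathcal O(J^2)=\mathcal O(\lambda Q/\zeta^2)$, so this term is absorbed when $W\ge1$. If $\rho=\sigma=0$, then $G_r=\nabla f$, and each iteration uses only two points. ∎

### C.4 Proofs of the corollaries

*Corollary 4.2.* Interpolation gives $\nabla f_i(x^*)=0$ and $\|\nabla f_i(x)\|^2\le2L_{\max}(f_i(x)-f_i(x^*))$. So Assumption 3.1 holds with $\rho=L_{\max}\ge L$ and $\sigma=0$. Apply Theorem 4.1. ∎

*Corollary 4.3.* By (7), $Af(y)\le2Af(x)+\|v\|^2/64\le2\Psi$. By (3), $\mathbb E[A\|\xi\|^2]\le W(\Psi+1)/b_t$, conditionally on the past. Since $\xi$ has conditional mean zero, Lemma C.1 and (9) give
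$$\mathbb E[\Psi^++1]\le(1+W/b_t)(\Psi+1).$$
The number of iterations $\tau$ is bounded, because $\Delta A\ge\zeta/16$. Since $\sum_tW/b_t\le1$, optional stopping gives $\mathbb E\Psi_\tau\le7e/4-1<4$. Hence $\mathbb Ef(x)\le4\epsilon/3$.

Iterations are now productive independently with probability $1/2$, and at most $192J$ are productive by (12). Thus $\mathbb E\tau^3=\mathcal O(J^3)$. The expected number of samples is at most $\mathbb E[\tau+W(J+\tau)^3/J]=\mathcal O(J+WJ^2)$. ∎

## D Proofs of the Lower Bounds

All instances have $x^0=0$.

### D.1 Proof of Theorem 5.1

**The function.** Take $L=R=1$ and $\gamma=16\zeta\epsilon$, with $Q_0$ large enough that $\gamma\le1/500$. For a unit vector $u$, let
$$f_0(x)=\gamma(1-\langle u,x\rangle)+\tfrac18(\|x\|-1+4\gamma)_+^2-2\gamma^2.$$
This function is convex and $\frac14$-smooth, with minimum $0$ at $x^*=u$.

On the sphere $\|x-u\|^2=2/3$, we have $2(1-\langle u,x\rangle)=5/3-\|x\|^2$. If $\|x\|^2\le4/3$, then $f_0\ge\gamma/6-2\gamma^2$. Otherwise $f_0\ge0.15^2/8-\gamma-2\gamma^2$. Both bounds are at least $\gamma/8=2\zeta\epsilon$. By convexity, $f_0\ge2\zeta\epsilon$ outside the sphere as well.

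Fix a smooth nondecreasing $\beta$ with $\beta(t)=t$ for $t\le2/3$ and $\beta(t)=1$ for $t\ge3/4$. Put
$$f(x)=f_0(x)+2(1-\zeta)\epsilon\,\beta(\|x-u\|^2).$$
For large $Q_0$, this function is $1$-smooth. Inside the sphere, $\mathcal Df\ge f$. Outside it,
$$\mathcal Df\ge f_0\ge\zeta f_0+2\zeta(1-\zeta)\epsilon\ge\zeta f.$$
So $f$ is $\zeta$-quasar-convex. Moreover, $f\ge2\epsilon$ wherever $\|x-u\|^2\ge3/4$.

**The oracle.** As in Arjevani et al. (2023), the useful direction is revealed only rarely. For $S>0$, let $\iota$ be Bernoulli with mean $p=1/(1+S)$, and set
$$g(x)=\nabla f(x)+(1-\iota/p)\,\gamma\,\omega(x)\,u.$$
This is unbiased, with variance $S\gamma^2\omega(x)^2$. Assumption 3.1 holds for either of the following choices:

- $\omega\equiv1$ and $S=\sigma^2/\gamma^2$;
- $\omega=\min\{1,f/\epsilon\}$ and $S=2\rho\epsilon/\gamma^2$.

Take the choice with the larger $S$. If both values are zero, there is nothing to prove.

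**The failure probability.** Draw $u$ uniformly from the unit sphere. With probability at least $e^{-N/S}$, all $N$ samples have $\iota=0$. Such a sample, at a point with $\|x-u\|^2\ge3/4$, equals the gradient of the radial term of $f_0$. It does not depend on $u$.

Run the method with these radial answers. Its $N$ sample points and its output are then independent of $u$. The condition $\|x-u\|^2<3/4$ forces $\langle u,x/\|x\|\rangle^2>1/4$, which has probability at most $4/d$ for each point. The actual method therefore fails with probability at least $e^{-N/S}(1-4(N+1)/d)$. Letting $d\to\infty$ shows that correctness requires $N\ge S\log(1/\delta)$. ∎

### D.2 Chain functions

We now prepare the proof of Theorem 5.2. Let $n=Mm$, $\nu=1/(8m)$ and $T\ge1$. We build functions $F\ge0$ of $y\in\mathbb R^n$ that vanish at $y^*=(T,\dots,T)$. The operator $\mathcal D$ is centered at $y^*$.

Set $y_0=T$, and call $Y_j=y_{jm}$, for $0\le j\le M$, the *checkpoints*. Each instance comes with scales $a_l\ge\sqrt m$. Its smoothness constant $L_0$ is measured in the variables $(a_ly_l)_l$, and we put $R_0^2=T^2\sum_la_l^2$.

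Define
$$P(y)=m\sum_{l=1}^n(y_{l-1}-y_l-\nu)_+^2.$$
Then $\mathcal DP\ge2P$, and $P$ is $\mathcal O(1)$-smooth in the scaled variables. By Cauchy–Schwarz,
$$Y_{j-1}-Y_j\ge1/4\ \text{ for some }j\quad\Longrightarrow\quad P\ge1/64.\tag{13}$$

Fix a nonincreasing $\psi$ with Lipschitz derivative, equal to $1$ for $t\le1/8$ and to $(1-t)_+^2$ for $t\ge1/4$. Then $\mathcal D\psi(Y_j)\ge0$ everywhere, and
$$\mathcal D\psi(Y_j)\ge2\psi(Y_j)\ \text{ if }Y_j\ge\tfrac14,\qquad\mathcal D\psi(Y_j)\ge\tfrac{T-1}2\ \text{ if }Y_j\in[\tfrac14,\tfrac34].\tag{14}$$

**Instance I.** Let $M=H=\lceil1/\zeta\rceil$, $T=9$, and
$$F=256P+\sum_{j=1}^{M-1}\psi(Y_j)+H\psi(Y_M).$$
If every $Y_j\ge1/4$, then $\mathcal DF\ge2F$. Otherwise, either some checkpoint lies in $[1/4,3/4]$ or (13) applies. In both cases $\mathcal DF\ge256P+4\ge\zeta F$, because the $\psi$ terms total at most $2M\le4/\zeta$.

So $F$ is $\zeta$-quasar-convex. With $a_n^2=Mm$ and $a_l^2=m$ for $l<n$, we get
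$$L_0R_0^2/H=\mathcal O(m^2).\tag{15}$$

### D.3 A tree of hidden staircases

In Instance I, each checkpoint lowers the function by one unit, which limits the chain to about $1/\zeta$ checkpoints. We now precede each descent by an ascent that gradient queries can miss.

For an integer $k\ge1$, let
$$M=2^k,\quad m\ge16k,\quad T=100k^2,\quad H=k^2/\zeta,\quad\Delta=\frac1{16k},\quad\tau_i=\frac12-4i\Delta.$$
Thus $\tau_0=1/2$, $\tau_k=1/4$ and $\nu\le\Delta/8$. The *level* of $j\in\{1,\dots,M\}$ is the largest $i$ such that $2^i$ divides $j$. The *parent* of an index $j<M$ of level $i$ is $p(j)=j+2^i$.

For $0\le i<k$, fix smooth functions $\chi_i,\varphi_i:\mathbb R\to[0,1]$, with first derivatives $\mathcal O(k)$ and second derivatives $\mathcal O(k^2)$, such that:

- $\chi_i$ is nonincreasing, equals $1$ up to $\tau_{i+1}$, and equals $0$ from $\tau_{i+1}+\Delta$ on;
- $\varphi_i$ is nondecreasing, equals $0$ up to $\tau_i-\Delta$, is constant from $1$ on, and has $\varphi_i'\ge1$ on $[\tau_i,3/4]$.

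For each $j<M$ of level $i$, independently, draw a *staircase* $S_j$. Split $[\Delta,2\Delta]$ into $3\cdot2^im$ equal open cells, and choose $2^i$ of them uniformly without replacement. The function $S_j$ increases from $0$ to $1$. It rises by $2^{-i}$ in each chosen cell, following a fixed smooth monotone profile, and $S_j'=0$ elsewhere. Hence $|S_j'|=\mathcal O(km)$ and $|S_j''|=\mathcal O(k^22^im^2)$.

Define
$$E_j=\chi_i(Y_{p(j)})\,\big[S_j(Y_j-Y_{p(j)})-\varphi_i(Y_j)\big].$$
Let $\Xi$ be the squared distance from $(Y_1,\dots,Y_M)$ to the convex set
$$\mathcal K=\{Z:\ Z_j\ge-\nu\text{ for all }j,\quad Z_{j'}\le Z_j+2\nu\text{ for all }j<j'\}.$$

**Instance II** is
$$F=H\psi(Y_M)+B+\sum_{j=1}^{M-1}E_j,\qquad B=2^{14}k^2(P+k\Xi).$$
The scales are $a_{jm}^2=2^im^2$ for $j$ of level $i$, and $a_l^2=m$ for all other coordinates.

**Lemma D.1.** For every choice of staircases, $F\ge H\psi(Y_M)$, $F(y^*)=0$ and $\mathcal DF\ge\zeta F$. If $\zeta Mm^2\ge1$, then
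$$L_0R_0^2/H=\mathcal O(\zeta k^5Mm^2).\tag{16}$$

*Proof.* Every term of $F$ vanishes at $y^*$.

**Signs.** Write $p=p(j)$. If $Y_p\le\tau_{i+1}+\Delta$ and $\varphi_i(Y_j)>0$, then $Y_j-Y_p\ge2\Delta$, so $S_j=1$. The bracket in $E_j$ is therefore nonnegative on the support of $\chi_i$, and $0\le E_j\le1$. All terms in
$$\mathcal DE_j=(Y_p-T)\chi_i'\,[S_j-\varphi_i]+\chi_i\,(Y_j-Y_p)S_j'+\chi_i\,(T-Y_j)\varphi_i'$$
are nonnegative. In particular,
$$Y_p\le\tau_{i+1}\ \text{ and }\ Y_j\in[\tau_i,3/4]\quad\Longrightarrow\quad\mathcal DE_j\ge T-1.\tag{17}$$

**Few terms $E_j$ are positive.** Let $Z$ be the projection of $Y$ onto $\mathcal K$. At most $16\Xi/\Delta^2=2^{12}k^2\Xi$ indices have $|Y_j-Z_j|>\Delta/4$. Fix a level. Its pairs $\{j,p(j)\}$ are disjoint, so at most that many pairs contain such an index.

Consider any other pair of this level with $E_j>0$. It satisfies $Z_{p(j)}\in[-\nu,\frac12-2\Delta]$ and $Z_j-Z_{p(j)}\ge\Delta/2$. For two such pairs with $j<j'$, we have $p(j)<j'$, and so
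$$Z_{p(j')}\le Z_{j'}-\Delta/2\le Z_{p(j)}+2\nu-\Delta/2\le Z_{p(j)}-\Delta/4.$$
There are thus at most $1+2/\Delta\le48k$ of them. Summing over the $k$ levels gives $\sum_jE_j\le48k^2+B/4$. Hence
$$\zeta F\le49k^2+\tfrac54B.$$

**Quasar-convexity.** By (8) and $\mathcal DP\ge2P$, we have $\mathcal DB\ge2B$. It therefore suffices that one of $\frac34B$, $H\mathcal D\psi(Y_M)$ or some $\mathcal DE_j$ is at least $49k^2$. The first of these is large enough whenever $P\ge1/64$ or $\Xi\ge1/64$. We distinguish three cases.

*Case $Y_M\in[1/4,3/4]$.* By (14), $H\mathcal D\psi(Y_M)\ge(T-1)/2\ge49k^2$.

*Case $Y_M>3/4$.* If all $E_j$ vanish, then (14) gives $\mathcal DF\ge2F$ directly. Otherwise some $p<M$ has $Y_p\le1/2$, which forces $\Xi\ge\frac12(\frac14-2\nu)^2\ge1/64$.

*Case $Y_M<1/4$.* We bisect, starting from $[0,M]$. We maintain a dyadic interval of length $2^{i+1}$ whose left checkpoint is at least $3/4$ and whose right checkpoint is at most $\tau_{i+1}$. Its midpoint $j$ has level $i$, and $p(j)$ is the right endpoint.

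- If $Y_j\in[\tau_i,3/4]$, then (17) finishes the argument.
- If $Y_j>3/4$, pass to the right half.
- If $Y_j<\tau_i$, pass to the left half.

If we reach an interval of length one, its checkpoints differ by at least $3/4-\tau_0=1/4$, and (13) applies.

**Smoothness.** In the scaled variables, $B$ is $\mathcal O(k^2)$-smooth, and $H\psi(Y_M)$ is $\mathcal O(k^2/(\zeta Mm^2))$-smooth. In the variables $(Y_j,Y_p)$, the Hessian of $E_j$ has norm $\mathcal O(k^22^im^2)$. In the scaled variables, its quadratic form at a vector $e$ is therefore bounded in absolute value by
$$\mathcal O(k^2)\big(e_{jm}^2+2^{\,i-\mathrm{level}(p)}e_{pm}^2\big).$$
Each $p$ has one child at each lower level, so these bounds sum to $\mathcal O(k^2)\|e\|^2$. Thus $L_0=\mathcal O(k^2)$, uniformly over the staircases. Finally, $R_0^2\le T^2(2+k/2)Mm^2$, which gives (16). ∎

### D.4 Random embedding

Fix a smooth cutoff $\vartheta:\mathbb R\to[0,1]$, equal to $1$ up to $2$ and to $0$ from $3$ on. Let $\Pi(x)=\vartheta(\|x\|/R_0)\,x$. Draw orthonormal vectors $u_1,\dots,u_n\in\mathbb R^d$ uniformly, independently of the staircases. For either instance, put
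$$y_l(x)=\frac{\langle u_l,\Pi(x)\rangle}{a_l},\qquad f(x)=F(y(x))+C_0L_0(\|x\|-R_0)_+^2.\tag{18}$$
The minimum of $f$ is $0$, attained at $x^*=T\sum_la_lu_l$, which has norm $R_0$.

Since $\|\Pi\|\le3R_0$, the function $F$ is only evaluated where its value is at most $8L_0R_0^2$ and its scaled gradient has norm at most $4L_0R_0$. The first two derivatives of $\Pi$ are $\mathcal O(1)$ and $\mathcal O(1/R_0)$. So $f$ is $\mathcal O(L_0)$-smooth.

For $\|x\|\le2R_0$, the inequality $\mathcal Df\ge\zeta f$ follows from $\mathcal DF\ge\zeta F$ and (8). For $\|x\|>2R_0$, the first term of (18) and its image under $\mathcal D$ are both $\mathcal O(L_0R_0^2)$ in absolute value, while the second term is at least $C_0L_0R_0^2$. By (8), a large absolute constant $C_0$ makes $f$ globally $\zeta$-quasar-convex.

**Lemma D.2.** Let $d$ be large enough, and consider a method that makes at most $n-1$ exact gradient queries. Its output satisfies $f\ge H$ with probability at least $\frac34$ for Instance I, and at least $\frac34\,2^{-kM/2}$ for Instance II.

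*Proof.* Condition on the method's random seed. Pad the run to $n-1$ queries, and regard the output as query $n$.

Let $F_t$ be obtained from $F$ by setting $y_l=0$ for all $l>t$, and $S_j\equiv0$ for all $j$ with $p(j)m\ge t$. Define a *simulated run* $x_1,\dots,x_n$, in which query $t$ is answered using $F_t$ in place of $F$ in (18). Then $x_t$ depends only on $u_1,\dots,u_{t-1}$ and on the staircases with $p(j)m<t$.

**Later coordinates stay small.** Let $\mathcal A$ be the event that $|y_l(x_t)|\le\nu/4$ for all $t\le l\le n$. Given the staircases and $u_1,\dots,u_{t-1}$, each $u_l$ with $l\ge t$ is uniform on the unit sphere of their orthogonal complement. Hence
$$\mathbb E\langle u_l,\Pi(x_t)\rangle^2\le9R_0^2/(d-n).$$
By Chebyshev's inequality and a union bound, $\mathbb P[\mathcal A]\to1$ as $d\to\infty$, uniformly over methods.

**The staircases are missed.** Let $\mathcal B_j$ be the event that $S_j'(Y_j-Y_{p(j)})=0$ at every $x_t$ with $jm<t\le p(j)m$. Condition on $u_1,\dots,u_n$, and reveal the staircases in nondecreasing order of $p(j)$.

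When a staircase $S_j$ of level $i$ is revealed, these $2^im$ queries are already determined, and so are the earlier events $\mathcal B_{j'}$. The queries occupy at most $2^im$ of the $3\cdot2^im$ cells. At least $2\cdot2^im$ cells remain at each of the $2^i$ draws, so each draw avoids the occupied cells with probability at least $1/2$. There are $2^{k-i-1}$ indices of level $i$. Therefore
$$\mathbb P\Big[\bigcap_j\mathcal B_j\Big]\ge\prod_{i=0}^{k-1}\big(2^{-2^i}\big)^{2^{k-i-1}}=2^{-kM/2}.$$

**The simulation is exact.** On $\mathcal A\cap\bigcap_j\mathcal B_j$, we check term by term that $\nabla F=\nabla F_t$ at $y(x_t)$.

- The terms of $P$ with $l>t$ vanish locally. Each $\psi(Y_j)$ with $jm\ge t$ is locally constant.
- The function $\Xi$ is locally independent of the checkpoints with $jm\ge t$. Indeed, any initial segment satisfying the constraints of $\mathcal K$ can be extended by arbitrary entries in $(-\nu,\nu)$.
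- If $p(j)m<t$, the term $E_j$ is the same in $F$ and $F_t$.
- If $p(j)m\ge t$, then $\chi_i=1$ locally. Also $S_j'=0$, by $\mathcal B_j$ if $jm<t$ and by $\mathcal A$ otherwise. In both $F$ and $F_t$, the gradient of $E_j$ is then that of $-\varphi_i(Y_j)$, which is zero if $jm\ge t$.

By induction, the actual and simulated runs coincide. The output has $Y_M\le\nu/4$, so $f\ge H\psi(Y_M)=H$. Taking $d$ large enough gives the stated probabilities. ∎

### D.5 Proof of Theorem 5.2

Rescale (18) to have smoothness $L$ and radius $R$. Points with $f\ge H$ then have suboptimality greater than $\epsilon$, provided that
$$C_1L_0R_0^2/H<Q\tag{19}$$
for an absolute constant $C_1$. If the probability in Lemma D.2 also exceeds $\delta$, then by averaging the method fails with probability greater than $\delta$ on some fixed instance. A correct method then needs at least $n$ queries.

**The first term.** Use Instance I with $m=\lfloor c_1\sqrt Q\rfloor$. By (15), a small absolute constant $c_1$ ensures (19), and a large $Q_0$ ensures $m\ge1$. The failure probability is at least $3/4>\delta$, and $n=Mm=\Omega(\sqrt Q/\zeta)$. This already proves the theorem when $\lambda\le\max\{\lambda_0,1/\zeta\}$, for any fixed absolute constant $\lambda_0$.

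**The second term.** Suppose $\lambda>\max\{\lambda_0,1/\zeta\}$. Let $k$ be the largest integer with $k2^k\le\lambda$. Then $M\ge\lambda/(4k)$ and $k\le\log_2\lambda$. Use Instance II with
$$m=\Big\lfloor c_2\sqrt{Q/(\zeta k^5M)}\Big\rfloor.$$
Since $Q/\zeta\ge\lambda^3$, we have $m\ge\lfloor c_2\lambda/k^2\rfloor\ge16k$ once $\lambda_0$ is large in terms of $c_2$. Also $\zeta Mm^2\ge m^2/(4k)\ge1$. So (16) applies, and a small absolute constant $c_2$ ensures (19).

For large $\lambda_0$, the failure probability is at least $\frac34\,2^{-\lambda/2}>4e^{-\lambda}=\delta$. Finally,
$$n=Mm=\Omega\left(\sqrt{\frac{QM}{\zeta k^5}}\right)=\Omega\left(\frac1{\log^3\lambda}\sqrt{\frac{Q\lambda}\zeta}\right).$$
The larger of the two lower bounds is at least half their sum, which completes the proof. ∎
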